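# Filtering Errors Based on Poisson Spike Trains – A Short Proof of the Equilibrium Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a dense population of Poisson neurons encodes a Gaussian stimulus, the posterior variance of an ideal observer is itself a random process. For an Ornstein–Uhlenbeck stimulus, Susemihl, Meir and Opper found that its equilibrium density is an exact power law below the prior variance, and that it diverges when the population fires too slowly. Their derivation goes through a Chapman–Kolmogorov equation and an analysis of its boundary conditions. We prove the result, for all parameter values, from one identity between events: the variance ends an interval very close to its prior value exactly when it began close and no spike arrived. We also prove that the equilibrium exists, is unique and is reached from every initial condition. The exact relations for the filtering and prediction errors are derived along the way. Two short supplements prove the firing-rate threshold for smooth stimuli of every order and the existence of a finite optimal tuning width.

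## 1. Introduction

A neural population reports on a changing stimulus at random instants. Each spike reduces the uncertainty of an observer, and the uncertainty grows back during the silence that follows. The balance between these effects sets the smallest error that any decoder can achieve, and so provides a way to compare encoders.

The problem is tractable when the stimulus is a linear Gaussian process and Gaussian tuning functions cover the stimulus space densely. The optimal filter is then Gaussian, as is known from work on space-time point processes [3, 4] and on population codes [5]. Its covariance is that of a Kalman filter sampled at Poisson times, which has been studied in control theory [6, 7]. Susemihl, Meir and Opper [1], continuing [2], analyzed the distribution of this covariance and used it to study optimal tuning.

The paper [1] has no numbered theorems. Its central exact result is a relation between the time scales of spiking and of the stimulus. For an Ornstein–Uhlenbeck (OU) stimulus with relaxation rate $\gamma$ and variance $s_0$, observed at population rate $\lambda$, the equilibrium posterior variance $s$ never exceeds $s_0$. On an explicit interval ending at $s_0$, its density is proportional to $(s_0-s)^{\lambda/2\gamma-1}$. It therefore diverges at the largest possible error exactly when $\lambda<2\gamma$. This is equation (14) and Appendix C of [1], and Theorem 1 below.

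Our main contribution is a proof of this result that needs no equation for the density. It uses the fact that a spike always pushes the variance at least a fixed distance below $s_0$, and the fact that a silence of length $t$ has probability $e^{-\lambda t}$.

We assume nothing from [1], and we also derive its other exact relations. In addition, we prove two claims that are supported there by approximation or simulation: the threshold for smooth stimuli and the existence of an optimal width. The proof of Theorem 1 depends on neither.

### 1.1. Structure of the Paper

Section 2 sets up the model and derives the filter and its mean squared error. The main theorem is proved in section 2.1, using only the update rules (2) and (3). Sections 2.2 and 2.3 treat smooth stimuli and prediction. Section 3 treats the tuning width and compares the argument with earlier work. An appendix constructs the equilibrium for smooth stimuli.

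## 2. Estimating a Dynamic Stimulus from a Dense Poisson Code

Angled brackets denote expectations, and $\preceq$ is the positive semidefinite order. The stimulus $X(t)\in\mathbb R^n$ solves

$$
dX=-\Gamma X\,dt+H\,dW, \tag{1}
$$

where $X(0)$ is Gaussian and independent of the Wiener process $W$, and the eigenvalues of $\Gamma$ have positive real parts. Its stationary covariance is

$$
\Sigma_0=\int_0^\infty e^{-v\Gamma}HH^\top e^{-v\Gamma^\top}dv .
$$

A neuron with preferred stimulus $\Theta$ fires at rate $\phi\exp(-|LX-L\Theta|^2/2)$. Here $L$ has full row rank, and $L^\top L$ is the tuning matrix $A^+$ of [1]. We label each spike by $y=L\Theta$.

Dense coding means that the neurons' labels are spread uniformly over their space. Given the stimulus, the pairs (time, label) then form a Poisson process of intensity

$$
\lambda\,\mathcal N(y;LX(t),I)\,dy\,dt .
$$

This continuum model is the setting in which the constant population rate assumed in [1] holds exactly (see [8]). If the neurons see only the first coordinate, with tuning width $\alpha$, then $L=e_1^\top/\alpha$ and $\lambda=\rho\alpha$. The constant $\rho$ is $\sqrt{2\pi}\,\phi$ times the density of preferred stimuli.

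The marking theorem [9] says that a Poisson process of intensity $\lambda\,q_t(dy)\,dt$, with each $q_t$ a probability measure, consists of Poisson times $t_k$ of rate $\lambda$ carrying independent labels of law $q_{t_k}$. The spike times are therefore independent of $X$, and

$$
y_k=LX(t_k)+\xi_k
$$

with independent standard Gaussian noises $\xi_k$.

Condition on the spike times, so that all remaining variables are jointly Gaussian. We construct an estimate $\mu$ whose error $X-\mu$ is centered, has covariance $\Sigma$, and is independent of the labels seen so far. The posterior is then $\mathcal N(\mu,\Sigma)$. At time zero we take the prior mean and covariance.

Over a silence of length $u$, replace $\mu$ by $e^{-u\Gamma}\mu$. The error is multiplied by $e^{-u\Gamma}$ and receives independent noise from (1), so $\Sigma$ becomes

$$
\begin{aligned}
\Phi_u(\Sigma)&=e^{-u\Gamma}\Sigma e^{-u\Gamma^\top}+\int_0^u e^{-v\Gamma}HH^\top e^{-v\Gamma^\top}dv\\
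&=\Sigma_0-e^{-u\Gamma}(\Sigma_0-\Sigma)e^{-u\Gamma^\top}.
\end{aligned}\tag{2}
$$

At a spike with label $y$, add $\Sigma L^\top(I+L\Sigma L^\top)^{-1}(y-L\mu)$ to $\mu$. The new error is uncorrelated with $y-L\mu=L(X-\mu)+\xi$ and with the earlier labels, hence independent of them. Its covariance is

$$
J(\Sigma)=\Sigma-\Sigma L^\top(I+L\Sigma L^\top)^{-1}L\Sigma . \tag{3}
$$

For invertible $\Sigma$ this equals $(\Sigma^{-1}+L^\top L)^{-1}$. These are the usual Kalman updates.

The labels appear in neither (2) nor (3). The minimal mean squared error (MMSE) matrix is thus an average over the spike times alone:

$$
\mathcal S(t)=\big\langle (X(t)-\mu(t))(X(t)-\mu(t))^\top\big\rangle=\langle\Sigma(t)\rangle . \tag{4}
$$

To find its evolution, let $B(\Sigma)=HH^\top-\Gamma\Sigma-\Sigma\Gamma^\top$, and let $N$ count the spikes. For a continuously differentiable $f$, every trajectory satisfies

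$$
df(\Sigma)=\nabla f(\Sigma)\cdot B(\Sigma)\,dt+\big[f(J(\Sigma(t^-)))-f(\Sigma(t^-))\big]\,dN .
$$

If $\Sigma(0)$ is bounded, so is $\Sigma(t)\preceq\Phi_t(\Sigma(0))$. For a bounded, adapted, left-continuous process $Z$, one has $\langle\int_0^t Z\,dN\rangle=\lambda\langle\int_0^t Z\,du\rangle$. Hence

$$
\frac{d}{dt}\langle f(\Sigma)\rangle=\langle\nabla f(\Sigma)\cdot B(\Sigma)\rangle+\lambda\langle f(J(\Sigma))-f(\Sigma)\rangle . \tag{5}
$$

This is the Chapman–Kolmogorov equation of [1] in weak form. Applied to the entries of $\Sigma$, it gives

$$
\frac{d\mathcal S}{dt}=HH^\top-\Gamma\mathcal S-\mathcal S\Gamma^\top-\lambda\langle\Sigma-J(\Sigma)\rangle . \tag{6}
$$

(The last term has a plus sign in equation (8) of the arXiv version of [1]. The scalar equation (10) there has the correct sign.)

We call a law an *equilibrium* if $\Sigma(t)$ has that law for all $t\ge0$ whenever $\Sigma(0)$ is drawn from it independently of the later spikes.

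### 2.1. Filtering an Ornstein–Uhlenbeck Stimulus

Let $dx=-\gamma x\,dt+\eta\,dW$, and write $s$ for the posterior variance. Put

$$
s_0=\frac{\eta^2}{2\gamma},\qquad j(s)=\frac{\alpha^2s}{\alpha^2+s},\qquad \kappa=\frac{\lambda}{2\gamma}.
$$

By (2), a silence of length $u$ multiplies $s_0-s$ by $e^{-2\gamma u}$. By (3), a spike replaces $s$ with $j(s)$.

**Theorem 1.** *For all $\gamma,\eta,\alpha,\lambda>0$, the posterior variance has a unique equilibrium and converges to it in law from every initial distribution. The equilibrium has no mass on $[s_0,\infty)$, and on $I_0=[j(s_0),s_0)$ it has the density*

$$
p(s)=C\,(s_0-s)^{\kappa-1},\qquad C>0. \tag{7}
$$

*In particular, the density diverges at $s_0$ if and only if $\lambda<2\gamma$.*

**Proof.** *The equilibrium.* Both updates preserve $[0,s_0]$. Since $0<j'\le1$, the distance between two trajectories driven by the same spikes is multiplied by at most $e^{-2\gamma t}$ in time $t$.

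Extend the spike times to the whole line, and start a trajectory from $s_0$ at time $-T$. Starting it earlier changes its value at time $t$ by at most $s_0e^{-2\gamma(t+T)}$. As $T\to\infty$, it therefore converges to a trajectory $s^*(t)\in[0,s_0]$. This limit depends only on past spikes and is stationary, so its law is an equilibrium. Every other trajectory approaches $s^*$, which gives convergence in law and uniqueness.

*The power law.* Let $\Delta=s_0-s^*$ and $b=s_0-j(s_0)>0$. Since $j$ is increasing, every spike leaves $\Delta\ge b$. So if $(0,t]$ contains a spike, the last one forces $\Delta(t)>be^{-2\gamma t}$. If it contains none, then $\Delta(t)=\Delta(0)e^{-2\gamma t}$. Therefore

$$
\{\Delta(t)\le be^{-2\gamma t}\}=\{\Delta(0)\le b\}\cap\{\text{no spike in }(0,t]\}. \tag{8}
$$

The events on the right are independent, and the second has probability $e^{-\lambda t}$. Setting $\varepsilon=be^{-2\gamma t}$ and using stationarity, we get

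$$
\Pr(\Delta\le\varepsilon)=\Pr(\Delta\le b)\,(\varepsilon/b)^{\kappa},\qquad 0<\varepsilon\le b .
$$

This excludes an atom at $s_0$ and gives (7) with $C=\kappa b^{-\kappa}\Pr(\Delta\le b)$. Finally $C>0$, because a silence of length $t$ with $s_0e^{-2\gamma t}\le b$ has positive probability and forces $\Delta(t)\le b$. ∎

Below $I_0$, [1] describes the density by a delay equation, which is also quickly recovered. In equilibrium, (5) with $f'=\psi$ reads

$$
\langle(\eta^2-2\gamma s)\psi(s)\rangle=\lambda\int\psi(v)\Pr\big(j(s)<v<s\big)\,dv
$$

for every continuous $\psi$. The equilibrium thus has a density on all of $[0,s_0)$, and

$$
(\eta^2-2\gamma v)\,p(v)=\lambda\Pr\big(j(s)<v<s\big). \tag{9}
$$

This is the familiar balance between upward and downward crossings of a level [10]. Since $s$ has a density, the right side is continuous, and so is $p$. For $0<v<j(s_0)$, the right side equals $\lambda\int_v^{j^{-1}(v)}p$. Differentiating gives equation (12) of [1]:

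$$
\frac{d}{dv}\big[(\eta^2-2\gamma v)p(v)\big]=\lambda\Big(\frac{\alpha^2}{\alpha^2-v}\Big)^2p\Big(\frac{\alpha^2v}{\alpha^2-v}\Big)-\lambda p(v).
$$

### 2.2. Filtering Smooth Stimuli

The stimuli of order $P\ge1$ in [1] solve $(d/dt+\gamma)^Px=\eta\,dW/dt$. The vector $X=(x,x',\dots,x^{(P-1)})^\top$ satisfies (1), with $H=\eta e_P$ and a companion matrix $\Gamma$ for which $(\Gamma-\gamma I)^P=0$. The entries of $e^{-v\Gamma}H$ are the impulse response

$$
g(v)=\eta\,v^{P-1}e^{-\gamma v}/(P-1)!
$$

and its first $P-1$ derivatives. The neurons see only $x$, so $L=e_1^\top/\alpha$.

Let $\sigma^2=(\Sigma_0)_{11}$ be the prior variance, and again let $\kappa=\lambda/2\gamma$. Appendix A constructs the unique equilibrium as a stationary trajectory $\Sigma^*\preceq\Sigma_0$ determined by past spikes. We write $\asymp$ when the ratio of two quantities lies between positive constants that depend only on the model parameters.

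**Theorem 2.** *In equilibrium, $\Sigma_{11}<\sigma^2$ almost surely, and near $\sigma^2$ it has a density satisfying*

$$
p(\sigma^2-\varepsilon)\asymp\varepsilon^{\kappa-1}\big(\log(1/\varepsilon)\big)^{-(2P-2)\kappa}\qquad(\varepsilon\to0). \tag{10}
$$

*For every $P$, the density therefore diverges at $\sigma^2$ if and only if $\lambda<2\gamma$.*

**Proof.** Let $\tau$ be the age of the last spike at time zero, and let $D$ be the value of $\Sigma_0-\Sigma^*$ just after that spike. The age $\tau$ is exponential with rate $\lambda$. It is independent of the earlier interspike intervals, which determine $D$. By (2),

$$
\sigma^2-\Sigma^*_{11}(0)=h(\tau),\qquad h(u)=e_1^\top e^{-u\Gamma}De^{-u\Gamma^\top}e_1 .
$$

Since $J$ is increasing (Appendix A),

$$
\frac{\Sigma_0e_1e_1^\top\Sigma_0}{\alpha^2+\sigma^2}=\Sigma_0-J(\Sigma_0)\preceq D\preceq\Sigma_0 .
$$

The upper bound shows that $Q(u)=e^{2\gamma u}h(u)$, a polynomial of degree at most $2P-2$, has uniformly bounded coefficients. The lower bound gives $h(u)\ge K(u)^2/(\alpha^2+\sigma^2)$, where

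$$
K(u)=e_1^\top e^{-u\Gamma}\Sigma_0e_1=\int_0^\infty g(u+v)g(v)\,dv\ge c\,(1+u)^{P-1}e^{-\gamma u}
$$

for some $c>0$. The last inequality follows by keeping only $v\ge1$. Hence, uniformly in $D$ and $u\ge0$,

$$
Q(u)\asymp(1+u)^{2P-2},\qquad \frac{h'(u)}{h(u)}=-2\gamma+O\Big(\frac1{1+u}\Big).
$$

In particular $h>0$. For small $\varepsilon$, the inequality $h(u)\le\varepsilon$ can hold only for large $u$, where $h$ decreases strictly to zero. So $h(u)=\varepsilon$ has exactly one root $u_\varepsilon$, and

$$
2\gamma u_\varepsilon=\log(1/\varepsilon)+(2P-2)\log\log(1/\varepsilon)+O(1).
$$

Given $D$, the density of $h(\tau)$ at $\varepsilon$ is

$$
\frac{\lambda e^{-\lambda u_\varepsilon}}{|h'(u_\varepsilon)|}\asymp\frac{e^{-\lambda u_\varepsilon}}{\varepsilon}.
$$

This has the order stated in (10), uniformly in $D$. Averaging over $D$ completes the proof. ∎

### 2.3. Prediction Error

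Return to the general stimulus (1). Predicting a time $\delta$ ahead means applying (2) with no further observations, so the predictive covariance is $\Phi_\delta(\Sigma(t))$. Since $\Phi_\delta$ is affine, it commutes with averaging. The prediction error matrix is therefore

$$
\mathcal P(\delta)=e^{-\delta\Gamma}\mathcal S(t)e^{-\delta\Gamma^\top}+\int_0^\delta e^{-v\Gamma}HH^\top e^{-v\Gamma^\top}dv,
$$

as found in [1].

## 3. Optimal Tuning Width

Fix a stimulus of order $P\ge1$, and vary $\alpha$ with the peak rate and the density of neurons held fixed. Thus $\lambda=\rho\alpha$. Let $\mathcal E(\alpha)=\langle\Sigma_{11}\rangle$ be the equilibrium MMSE.

**Corollary 3.** *The error $\mathcal E(\alpha)$ is strictly below $\sigma^2$, and tends to $\sigma^2$ both as $\alpha\to0$ and as $\alpha\to\infty$. It attains its minimum at some $\alpha\in(0,\infty)$.*

**Proof.** The strict inequality follows from Theorem 2. In equilibrium, (6) says that $R=\Sigma_0-\mathcal S$ solves

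$$
\Gamma R+R\Gamma^\top=\lambda\langle\Sigma-J(\Sigma)\rangle .
$$

Integrating the derivative of $e^{-u\Gamma}Re^{-u\Gamma^\top}$ and writing $w_u=e^{-u\Gamma^\top}e_1$, we obtain

$$
\sigma^2-\mathcal E(\alpha)=\rho\alpha\int_0^\infty\Big\langle\frac{(w_u^\top\Sigma e_1)^2}{\alpha^2+\Sigma_{11}}\Big\rangle du\le\frac{\rho\alpha\sigma^2}{\alpha^2+\sigma^2}\int_0^\infty w_u^\top\Sigma_0w_u\,du .
$$

Here we used $(w^\top\Sigma e_1)^2\le\Sigma_{11}\,w^\top\Sigma w$ and $\Sigma\preceq\Sigma_0$. The last integral is finite and independent of $\alpha$, which gives both limits.

It remains to check that $\mathcal E$ is continuous. Start the filter at $\Sigma_0$. Given the spike times in $(0,T]$, the variance $\Sigma_{11}(T)$ is continuous in $\alpha$ and bounded by $\sigma^2$. Averaging over uniform spike times and then over their Poisson number preserves continuity. By (A.2), $\mathcal E$ is a locally uniform limit of these continuous functions. ∎

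### 3.1. Comparison to Earlier Work

The simplest earlier derivation of (7) for all rates that we know is the one in [1]. It first obtains a forward equation for the density, with a Jacobian factor for the jumps. It then excludes mass above $s_0$ by comparison with a Liouville equation. That step splits into two cases, according to whether $\alpha^2$ exceeds $s_0$, and one case requires an induction over the intervals between iterates of $j$. Finally, it solves the stationary equation on $I_0$. Convergence to an equilibrium with a differentiable density is assumed.

In the proof above, the bound on the support is the invariance of $[0,s_0]$, and the identity (8) replaces both the forward equation and its solution. The existence of a density is a conclusion.

The closest idea is a second argument in [1], offered there only for $\lambda\ll2\gamma$. It supposes that every spike leaves $\Delta$ exactly equal to $b$. Identity (8) shows that the inequality $\Delta\ge b$, which holds at every rate, is enough. Similarly, Theorem 2 uses the change of variables from the low-rate approximation in [1], with two-sided bounds on $D$ in place of an approximate value.

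Power laws produced by exponential decay between Poisson events are classical for linear shot noise [11] and in the theory of scale-invariant Poisson processes [12]. Identity (8) applies that mechanism to a nonlinear update. Micheli and Jordan [6] studied the scalar error variance under Poisson sampling through the Markov chain at the sampling instants.

Starting in the remote past is the standard backward iteration of random maps [13]. Equilibria of randomly driven Kalman filters are known in greater generality [14, 15], and we include proofs to keep the account self-contained. A finite optimal width was found for static stimuli in [16], and numerically for dynamic stimuli in [1, 2].

## 4. Discussion

The exponent $\lambda/2\gamma$ is a ratio of two decay rates. The probability of a silence decays at rate $\lambda$, while the variance reduction due to earlier spikes decays at rate $2\gamma$. Only a long silence brings the observer close to its prior uncertainty, so these rates determine the upper end of the error distribution. For the OU stimulus the correspondence is exact throughout $I_0$. For smoother stimuli the decay carries a polynomial factor, which produces the logarithm in (10) and leaves the threshold unchanged.

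The mean-field and Van Kampen approximations of [1], and its numerical findings on how the optimal width varies with the parameters, are outside the scope of this paper. We have not shown that the optimal width is unique.

## References

[1] A. Susemihl, R. Meir and M. Opper. Dynamic state estimation based on Poisson spike trains – towards a theory of optimal encoding. *J. Stat. Mech.* P03009, 2013. arXiv:1209.5559. Equation numbers refer to the arXiv version.

[2] A. Susemihl, R. Meir and M. Opper. Analytical results for the error in filtering of Gaussian processes. *Advances in Neural Information Processing Systems* 24, 2011.

[3] D. L. Snyder and P. M. Fishman. How to track a swarm of fireflies by observing their flashes. *IEEE Trans. Inform. Theory* 21, 1975.

[4] I. B. Rhodes and D. L. Snyder. Estimation and control performance for space-time point-process observations. *IEEE Trans. Automat. Control* 22, 1977.

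[5] Q. J. M. Huys, R. S. Zemel, R. Natarajan and P. Dayan. Fast population coding. *Neural Computation* 19, 2007.

[6] M. Micheli and M. I. Jordan. Random sampling of a continuous-time stochastic dynamical system. *Proc. Mathematical Theory of Networks and Systems*, 2002.

[7] A. Tanwani and O. Yufereva. Convergence analysis of ensemble filters for linear stochastic systems with Poisson-sampled observations. arXiv:2406.13091.

[8] Y. Harel and R. Meir. Optimal multivariate tuning with neuron-level and population-level energy constraints. arXiv:1911.12656.

[9] J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

[10] P. H. Brill and M. J. M. Posner. Level crossings in point processes applied to queues: single-server case. *Operations Research* 25, 1977.

[11] E. N. Gilbert and H. O. Pollak. Amplitude distribution of shot noise. *Bell System Tech. J.* 39, 1960.

[12] R. Arratia. On the central role of the scale invariant Poisson processes on $(0,\infty)$. arXiv:1611.05572.

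[13] P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review* 41, 1999.

[14] P. Bougerol. Kalman filtering with random coefficients and contractions. *SIAM J. Control Optim.* 31, 1993.

[15] W. Hachem, E. Moulines and F. Roueff. Error exponents for Neyman-Pearson detection of a continuous-time Gaussian Markov process from noisy irregular samples. arXiv:0909.4484.

[16] S. Yaeli and R. Meir. Error-based analysis of optimal tuning functions explains phenomena observed in sensory neurons. *Front. Comput. Neurosci.* 4, 2010.

[17] M. A. Krasnosel'skii. *Positive Solutions of Operator Equations*. Noordhoff, 1964.

## Appendix A. The Equilibrium for Smooth Stimuli

This appendix is used only for Theorem 2 and Corollary 3. It replaces the scalar contraction in section 2.1 with the standard comparison argument for increasing concave maps [17].

Inversion reverses the order of positive definite matrices. The formula $J(\Sigma)=(\Sigma^{-1}+L^\top L)^{-1}$ therefore shows that $J$ is increasing and that $J(c\Sigma)\succeq cJ(\Sigma)$ for $0\le c\le1$. Both facts extend to singular matrices by continuity. The map $\Phi_u$ is also increasing, and

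$$
\Phi_u(c\Sigma)=c\,\Phi_u(\Sigma)+(1-c)\,\Phi_u(0).
$$

The matrix $\Phi_1(0)$ is the Gram matrix of $g,g',\dots,g^{(P-1)}$ in $L^2[0,1]$. These functions vanish to different orders at zero, so they are linearly independent. Hence $\Sigma_0\succeq\Phi_1(0)\succ0$.

Fix $M\ge1$. Both updates preserve the set $\{0\preceq\Sigma\preceq M\Sigma_0\}$, and every covariance matrix lies in such a set for some $M$. Choose $\beta\in(0,1)$ with $\Phi_1(0)\succeq\beta M\Sigma_0$. This choice does not involve $\alpha$ or $\lambda$.

Take two trajectories $\Sigma,\Sigma'$ in this set, driven by the same spikes. The relation $\Sigma'\succeq c\Sigma$ holds initially with $c=0$, and both updates preserve it. A silent interval of unit length improves $c$ to $c+(1-c)\beta$. After $k$ disjoint intervals of this kind, we therefore have, by symmetry,

$$
\pm(\Sigma-\Sigma')\preceq(1-\beta)^kM\Sigma_0 . \tag{A.1}
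$$

The intervals $(i,i+1]$, $i\in\mathbb Z$, are silent independently with probability $e^{-\lambda}$. Almost surely, infinitely many are silent in each direction of time.

By (A.1), the trajectories started from $\Sigma_0$ at time $-T$ converge as $T\to\infty$, at all times simultaneously. The limit $\Sigma^*(t)\preceq\Sigma_0$ is a fixed function of the ages of the spikes up to time $t$, so its law is an equilibrium. Again by (A.1), every other trajectory approaches $\Sigma^*$. This proves uniqueness and convergence from every initial law.

Finally, take $M=1$ and $\Sigma(0)=\Sigma_0$. Averaging (A.1) gives, for every positive integer $T$,

$$
\big|\langle\Sigma_{11}(T)\rangle-\langle\Sigma^*_{11}\rangle\big|\le\sigma^2\big(1-\beta e^{-\lambda}\big)^T . \tag{A.2}
$$
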